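\documentclass[12pt,a4paper]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{pro}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\pen}{\operatorname{pen}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Sharp oracle inequalities for nonlinear inverse problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We estimate a function from noisy values of its image under a nonlinear ill-posed operator satisfying a range invariance condition. For the choice of a projection space, Loubes and Lude\~na gave an oracle inequality with an unspecified constant. We construct a penalized rule whose loss is at most $1+C\theta$ times the smallest loss in the family, with high probability and up to a nearly parametric term. The quantity $\theta$ is explicit and tends to zero when the bias is of polynomial order. We require the factor in the range invariance condition to be continuous, with an arbitrary modulus. We show that continuity cannot be dropped and that the order $\theta$ is optimal. The rule extends to lists of affine filters, and then attains the exact asymptotic minimax risk adaptively over Sobolev balls of every positive smoothness.
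\end{abstract}

\maketitle

\section{Introduction}

In an inverse problem, the object of interest is seen only through an operator that damps its fine structure. Any reconstruction must therefore decide how much of that structure to recover, and the decision has to be made from the data. We study the regression model
\begin{equation}\label{model}
y(t_i)=F(x_0)(t_i)+\eps_i,\qquad i=1,\dots,n,
\end{equation}
where $x_0$ is an unknown element of a separable Hilbert space $X$, the nonlinear operator $F$ is known, the design is fixed and the errors are i.i.d.

For linear $F$, the decision can be made with asymptotically no loss. Cavalier, Golubev, Picard and Tsybakov \cite{CGPT} and Cavalier and Golubev \cite{CG} proved oracle inequalities with leading constant close to one. Cavalier and Tsybakov \cite{CT} attained Pinsker's bound \cite{Pin} adaptively. These works estimate the risk without bias in the singular basis of $F$.

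For nonlinear $F$ there is no such estimate, and the adaptive theory is concerned with rates. Tikhonov type estimators were studied in \cite{BHM04,NGW}. Bauer, Hohage and Munk \cite{BHM09} stopped the Gauss--Newton iteration by Lepski's method, losing a logarithmic factor. Adaptive rates for coefficients of elliptic equations were obtained by Koers, Szab\'o and van der Vaart \cite{KSV}, Wang \cite{Wang}, and Giordano and Szab\'o \cite{GS}. In a different observation scheme, Ibragimov and Khasminskii \cite{IK} found asymptotically minimax estimators of coefficients of stochastic partial differential equations.

Our starting point is the main theorem of Loubes and Lude\~na \cite[Theorem 3.1]{LL}. They assume that $F(x)-F(x')=TR(x,x')(x-x')$ on a ball, with $T$ linear and $R$ close to the identity. They consider the nonlinear projection estimators $\hat x_m$ on nested spaces, and their bound has the form
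\begin{equation}\label{LLbound}
\|\hat x_{\hat m}-x_0\|^2\le C\min_m\Big(b_m^2+\frac{\sigma^2d_m}{n\gamma_m^2}\Big)+\frac un .
\end{equation}
Here $b_m$ is the approximation error, $d_m$ the dimension, $1/\gamma_m$ the amplification of the noise and $u$ a deviation parameter. The constant $C$ is not specified. Our aim is to remove it. We prove the following.

\begin{itemize}
\item If $R$ is continuous, a penalized rule $\hat m$ satisfies, with high probability,
\[
\|\hat x_{\hat m}-x_0\|^2\le(1+C\theta)\min_m\|\hat x_m-x_0\|^2+C\theta\nu^2
\]
(Theorem \ref{main}). The benchmark is the smallest realized loss, which no selection rule can beat. For polynomial ill-posedness, $\nu^2$ is of order $1/n$ up to logarithms, and $\theta\to0$ if $b_m\asymp d_m^{-s}$ for some $s>0$.
\item The order $\theta$ of the excess cannot be improved. Without the continuity of $R$, every selection rule loses a fixed factor even when $\theta\to0$ (Proposition \ref{opt}).
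\item The same rule selects among arbitrary affine filters (Theorem \ref{general}). This yields the exact asymptotic minimax risk over Sobolev balls, and one estimator that attains it for all $s>0$ (Theorem \ref{pinsker}). We compute the constant for the potential of a Schr\"odinger equation (Corollary \ref{schr}).
\end{itemize}

We know of no published oracle inequality with leading constant tending to one for a nonlinear ill-posed operator. Our analysis is local, like that of \cite{LL} and unlike that of \cite{NGW,KSV,Wang,GS}. In return it needs no minimal smoothness of $x_0$, and no bound on the Taylor remainder of $F$ relative to the noise level.

Several ingredients are borrowed. Regularization by projection under range invariance is due to Kaltenbacher \cite{Kal00}, and the separation of a linear ill-posed step from a nonlinear well-posed one is used in \cite{Kal24,KSV}. Our pilot estimator follows Goldenshluger and Lepski \cite{GL}, and is corrected by one Newton step in the manner of Le Cam. The covariance penalty is that of Mallows \cite{Mal}. Selection by pairwise comparisons follows Birg\'e \cite{Bir}. The new device is to compare two estimators against a deliberately undersmoothed third one, whose dimension depends on the pair and on the data.

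Section \ref{s2} contains the assumptions and the pilot estimator. Section \ref{s3} treats ordered and non ordered selection. Section \ref{s4} deals with exact minimax risks. Technical lemmas are collected in Section \ref{s5}.

\section{Setting of the problem}\label{s2}

\subsection{General assumptions}

We identify a function on the design with a vector of $Y=\mathbb R^n$, equipped with the scalar product $\la y,y'\ra_n=n^{-1}\sum_iy(t_i)y'(t_i)$. After a translation, the initial guess is $0$ and $x_0\in B=\{x:\|x\|\le\rho\}$. We write $P_B$ for the metric projection onto $B$.

\begin{description}
\item[AN noise] $\E\eps_i=0$, $\E\eps_i^2=\sigma^2>0$ is known, and $\E|\eps_i/\sigma|^q\le q!/2$ for all integers $q\ge2$.
\item[AF range invariance] There are a constant $c<1$, a bounded linear operator $T:X\to Y$ and operators $R(x,x')$ on $X$ such that, for $x,x'\in B$,
\[
F(x)-F(x')=TR(x,x')(x-x'),\qquad\|I-R(x,x')\|\le c .
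\]
\item[AC continuity] There is a nondecreasing function $\omega$ with $\omega(0+)=0$ such that, for $x,x',z\in B$,
\[
\|R(x,x')-R(z,z)\|\le\omega\big(\max(\|x-z\|,\|x'-z\|)\big).
\]
\end{description}

Conditions {\bf AN} and {\bf AF} are those of \cite{LL} and are always in force. Under {\bf AC}, the derivative of $F$ is $F'(x)=TR(x,x)$. The quantities $\rho,\sigma,c,\omega$ do not depend on $n$. We put $a=1/(1-c)$. In non-asymptotic statements, $C$ and the constants in $\lesssim$ depend only on $c$. In asymptotic statements they may depend on all fixed parameters.

\subsection{Approximating subspaces}

Let $Y_1\subset\dots\subset Y_N\subset Y$ have dimensions $1\le d_1<\dots<d_N$, and suppose that
\[
\gamma_m=\inf\{\|T^*v\|:v\in Y_m,\ \|v\|_n=1\}>0 .
\]
Let $X_m=T^*Y_m$, let $\Pi_m$ and $\Pi_{Y_m}$ be the orthogonal projections onto $X_m$ and $Y_m$, and let $A_m=(\Pi_{Y_m}T)^+$ be the generalized inverse. Then $A_mT=\Pi_m$, $\|A_m\|=1/\gamma_m$, and $\Pi_mA_{m'}=A_m$ for $m\le m'$. Set
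\[
\xi_m=A_m\eps,\qquad v_m^2=\E\|\xi_m\|^2,\qquad w_m=\frac{\sigma}{\gamma_m\sqrt n},
\]
\[
b_m=\|(I-\Pi_m)x_0\|,\qquad e_m=b_m+v_m,\qquad\psi=\min_me_m .
\]
The sequence $b_m$ is nonincreasing, $v_m$ is nondecreasing, and $v_m^2\le d_mw_m^2$. Thus $\psi^2$ is at most twice the minimum in \eqref{LLbound}. Deviations will be measured by
\[
\nu(u)=\max\{uw_m:\ m\le N,\ uw_m>v_m\},\qquad\max\emptyset=0 .
\]
This function is nondecreasing, and $uw_m\le v_m+\nu(u)$ for every $m$.

The next two conditions are not needed for the oracle inequalities. They are used to derive rates, and involve fixed constants $p>0$ and $U\ge1$.

\begin{description}
\item[IP ill-posedness] $\gamma_m\ge d_m^{-p}/U$, $d_1\le U$, $d_{m+1}\le Ud_m$ and $d_N\ge n^{1/(2p+1)}/U$.
\item[AS approximation of the range] $\|T\|\le U$ and $\|(I-\Pi_{Y_m})T\|\le Ud_m^{-p}$.
\end{description}

They imply that the singular values of $T$ satisfy $\kappa_i\lesssim i^{-p}$ for $i\le d_N$. Since $v_m^2\ge\sigma^2n^{-1}\sum_{i\le d_m}\kappa_i^{-2}$, we then have
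\begin{equation}\label{orders}
v_m\asymp d_m^{p+1/2}/\sqrt n,\qquad w_m\asymp d_m^{p}/\sqrt n,\qquad\nu(u)\lesssim u^{2p+1}/\sqrt n .
\end{equation}

\subsection{Rates of convergence for a pilot estimator}

By {\bf AF}, the map $x\mapsto P_B\big(x+A_m(y-F(x))\big)$ is a $c$-contraction of $X_m\cap B$. The \emph{projection estimator} $\hat x_m$ is its fixed point. If $\|\hat x_m\|<\rho$, then $A_m(y-F(\hat x_m))=0$, and $\hat x_m$ is the unique minimizer of $\|\Pi_{Y_m}(y-F(x))\|_n$ over $X_m\cap B$. This minimizer is the estimator used in \cite{LL}. We have $\Pi_mx_0\in B$ and
\[
\hat x_m+A_m(y-F(\hat x_m))=\Pi_mx_0+\xi_m+\Pi_m(I-R(\hat x_m,x_0))(\hat x_m-x_0).
\]
Hence $\|\hat x_m-\Pi_mx_0\|\le\|\xi_m\|+c\|\hat x_m-x_0\|$, and so
\begin{equation}\label{proj}
\|\hat x_m-x_0\|\le a(b_m+\|\xi_m\|).
\end{equation}

The \emph{pilot} is $\tilde x=\hat x_{\tilde m}$, where $\tilde m$ minimizes
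\[
H(m)=\max_{m'\ge m}\big(\|\hat x_m-\hat x_{m'}\|-4av_{m'}\big)_++4av_m .
\]
Below, $C_0\ge1$ is the numerical constant of Lemma \ref{dev}.

\begin{pro}\label{pilot}
Let $t\ge1$, $\nu\ge\nu(2C_0t)$, $\phi=\psi+\nu$ and $t_m=\max(t,v_m/(2C_0w_m))$. With probability at least $1-2\sum_me^{-t_m}$,
\begin{equation}\label{noise}
\|\xi_m\|\le2(v_m+\nu)\quad\text{and}\quad v_m\le2\|\xi_m\|+\nu\qquad\text{for all }m,
\end{equation}
and
\begin{equation}\label{pil}
b_{\tilde m}\le\|\tilde x-x_0\|\le10a\phi,\qquad v_{\tilde m}\le\phi .
\end{equation}
\end{pro}

\begin{proof}
We have $2C_0t_mw_m\le\max(v_m,\nu)$. Lemma \ref{dev} at level $t_m$ therefore gives $\big|\|\xi_m\|^2-v_m^2\big|\le\frac34\max(v_m,\nu)^2$ for all $m$, with the stated probability. This implies \eqref{noise}.

By \eqref{proj}, $\|\hat x_m-\hat x_{m'}\|\le a(2b_m+4v_{m'}+4\nu)$ for $m\le m'$. Hence $H(m)\le4a(e_m+\nu)$. Take $m$ with $e_m=\psi$. Then $4av_{\tilde m}\le H(\tilde m)\le H(m)\le4a\phi$, and
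\[
\|\tilde x-x_0\|\le H(\tilde m)+H(m)+\|\hat x_m-x_0\|\le10a\phi .
\]
The bound on $b_{\tilde m}$ holds because $\tilde x\in X_{\tilde m}$.
\end{proof}

\subsection{Comments on the assumptions}\label{comments}

Proposition \ref{pilot} does not use {\bf AC}. Under {\bf IP} and {\bf AS} we have $\sum_me^{-t_m}\lesssim e^{-t/2}$. The pilot then satisfies \eqref{LLbound}, for every $c<1$, with probability at least $1-C\exp(-u^{1/(4p+2)}/C)$. The exponent stated in \cite{LL} is $1/(2p+2)$. Proposition \ref{opt}(iii) shows that no exponent above $1/(4p+2)$ is possible in the present generality. We use no result of \cite{LL} in our proofs.

Conditions {\bf AF} and {\bf AC} hold on a small ball whenever $F=T\circ G$, where $G:X\to X$ has a uniformly continuous derivative near $0$ and $G'(0)=I$. One takes for $R(x,x')$ the mean of $G'$ over the segment $[x',x]$.

Here is an example. Let $X=L^2(\mathbb R/\mathbb Z)$, $t_i=i/n$ and $D=(1-\partial^2)^{1/2}$. The trigonometric basis satisfies $D\varphi_j=\mu_j\varphi_j$ with $\mu_j\sim\pi j$. Let $u_x$ be the periodic solution of
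\begin{equation}\label{pde}
-u''+(1+x)u=1,
\end{equation}
and let $F(x)=1-u_x=D^{-2}(xu_x)$. Take for $T$ the operator $D^{-2}$ followed by sampling, and $G(x)=xu_x$. Since $D^{-2}$ is compact from $L^2$ to the continuous functions, a Neumann series shows that $G$ is analytic near $0$, with $G'(0)=I$. It also shows that $G'(x)$ is multiplication by $u_x$ plus a compact operator. We fix $\rho$ so small that {\bf AF} and {\bf AC} hold and $u_x\ge1/2$ for $x\in B$.

For $m\le n/4$, let $Y_m$ consist of the trigonometric polynomials of degree less than $m$. The operator $T^*$ maps $e^{2\pi ilt}$ to $\sum_{l'\equiv l\ (n)}(1+4\pi^2l'^2)^{-1}e^{2\pi il't}$. This gives {\bf IP} and {\bf AS} with $p=2$, and
\begin{equation}\label{alias}
T^*\varphi_j=\mu_j^{-2}\varphi_j+\delta_j,\qquad\|\delta_j\|\lesssim n^{-2}\qquad(j\le d_N),
\end{equation}
where the $\delta_j$ are mutually orthogonal and contain only frequencies above $n/2$.

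\section{Sharp complexity regularization}\label{s3}

\subsection{Ordered selection}

For an operator $R$ with $\|I-R\|\le c$, define
\[
J_m(R)=(\Pi_mR|_{X_m})^{-1}\Pi_m,\qquad x_m^R=J_m(R)A_m(TRx_0+\eps).
\]
Thus $x_m^R$ is the projection estimator in the linear model with operator $TR$ and the same noise. We have $\|J_m(R)\|\le a$, $\|J_m(R)-J_m(R')\|\le a^2\|R-R'\|$ and
\begin{equation}\label{lin}
x_m^R-x_0=(J_m(R)R-I)(I-\Pi_m)x_0+J_m(R)\xi_m .
\end{equation}
Consequently
\begin{equation}\label{pert}
\|x_m^R-x_m^{R'}\|\lesssim\|R-R'\|\,(b_m+\|\xi_m\|).
\end{equation}
Put $R_0=R(x_0,x_0)$, $\tilde R=R(\tilde x,\tilde x)$ and $x_m^0=x_m^{R_0}$. The element $x_m^0$ cannot be computed from the data. Its observable counterpart is the Newton step
\[
\check x_m=J_m(\tilde R)A_m\big(y-F(\tilde x)+T\tilde R\tilde x\big).
\]

We define the rule for a general list, which will be needed later. Fix $\eta\in(0,1)$. Let $(m_k,z_k,W_k)$, $k\in\mathcal K$, be finitely many deterministic triples, where $m_k\le N$, $z_k\in X$, and $W_k$ is an operator on $X$ with $\|W_k\|\le1/\eta$. The candidates and their observable sizes are
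\[
f_k=z_k+W_k\check x_{m_k},\qquad E_k=\|f_k-\tilde x\|+\|(I-\Pi_{m_k})\tilde x\|+v_{m_k}+v_{\tilde m}.
\]
For deterministic $R$, put
\[
V_{k,M}(R)=\E\la W_kJ_{m_k}(R)\xi_{m_k},J_M(R)\xi_M\ra=\frac{\sigma^2}n\Tr\big(A_M^*J_M(R)^*W_kJ_{m_k}(R)A_{m_k}\big),
\]
and let $\pen_M(k)=2V_{k,M}(\tilde R)+\eta E_k^2$. Two candidates are compared at the level
\[
M=M(k,l)=\max\{m\le N:\ \eta v_m\le E_k+E_l\}\ge\tilde m
\]
through the statistic
\[
\Delta_{kl}=\|f_k-\check x_M\|^2+\pen_M(k)-\|f_l-\check x_M\|^2-\pen_M(l).
\]
We select
\begin{equation}\label{rule}
\hat k\in\arg\min_k\max_l\Delta_{kl}.
\end{equation}

\emph{Ordered selection} is the case of the list $(m,0,I)$, $m\le N$. We then write $\hat m$ for $\hat k$ and return the nonlinear projection estimator $\hat x_{\hat m}$. The accuracy of the rule is governed by
\[
\theta=\frac{\min_m(b_m+\eta v_m)}{\min_m(b_m+v_m)}\in[\eta,1].
\]
This is the factor by which $\psi$ would shrink if the noise were multiplied by $\eta$.

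\begin{thm}\label{main}
Assume {\bf AN}, {\bf AF} and {\bf AC}. There are positive constants $\eta_0,C_*,C$, depending only on $c$, with the following property. Let $\eta\le\eta_0$, $t\ge1$, $\nu=\nu\big((t+2\log N)/\eta^4\big)$ and $\phi=\psi+\nu$. Suppose that
\begin{equation}\label{small}
\omega(C_*\phi)\le\eta^4,\qquad\|x_0\|+C_*\phi<\rho .
\end{equation}
Then, with probability at least $1-6e^{-t}$,
\begin{equation}\label{oracle}
\|\hat x_{\hat m}-x_0\|^2\le(1+C\theta)\min_m\|\hat x_m-x_0\|^2+C\theta\nu^2 .
\end{equation}
On the same event, \eqref{oracle} also holds with $\min_m\|x_m^0-x_0\|^2$ on the right.
\end{thm}

The last assertion says that we also match an oracle who is given the linearized problem at $x_0$ and the best dimension for it.

\begin{rem}
A choice of $\eta$ that does not depend on $x_0$ is
\begin{equation}\label{eta}
\eta_n=\max\{\omega(1/\log n)^{1/4},\,1/\log n\}\longrightarrow0 .
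\end{equation}
Assume {\bf IP} and {\bf AS}, and take $t=\log n$. Then $\nu^2\lesssim(\log n)^{C}/n$, and \eqref{small} holds for large $n$ whenever $\|x_0\|<\rho$ and $\psi=o(1/\log n)$. If $b_m\asymp d_m^{-s}$ for some $s>0$, then $\theta\asymp\eta_n^{2s/(2s+2p+1)}$ and $\nu=o(\psi)$. In that case \eqref{oracle} and \eqref{phiO} below show that the ratio of the loss of $\hat x_{\hat m}$ to the smallest loss tends to one in probability.
\end{rem}

\begin{proof}[Proof of Theorem \ref{main}]
We take $C_*\ge10a$ and work on the event of Theorem \ref{general}, which is proved independently in the next subsection. Put
\[
\mathcal O=\min_m\|\hat x_m-x_0\|,\qquad\mathcal O^0=\min_m\|x_m^0-x_0\| .
\]
Both are $\lesssim\phi$, by \eqref{proj}, \eqref{lin} and \eqref{noise}. Since $x_m^0\in X_m$ and $\Pi_mR_0(x_m^0-x_0)=\xi_m$, the second part of \eqref{noise} gives
\begin{equation}\label{below}
e_m\le5\|x_m^0-x_0\|+\nu\qquad\text{for all }m .
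\end{equation}
Hence \eqref{gen} yields
\begin{equation}\label{step}
\|\check x_{\hat m}-x_0\|^2\le(\mathcal O^0)^2+C\theta\phi^2\lesssim\phi^2 .
\end{equation}
By \eqref{below} and \eqref{newton}, $e_{\hat m}\le C\phi+C\eta^4e_{\hat m}$. So $e_{\hat m}\lesssim\phi$ if $\eta_0$ is small. By \eqref{proj}, $\mathcal O\le\|\hat x_{\hat m}-x_0\|\le C_2\phi$, where $C_2$ depends only on $c$ and not on $C_*$. Set $C_*=\max(10a,C_2)$.

Let $m$ be either $\hat m$ or an index attaining $\mathcal O$. By \eqref{small}, $\hat x_m$ is interior to $B$, so $\Pi_mR(\hat x_m,x_0)(\hat x_m-x_0)=\xi_m$. Therefore
\[
x_m^0-\hat x_m=J_m(R_0)\big(R(\hat x_m,x_0)-R_0\big)(\hat x_m-x_0),
\]
which has norm $\lesssim\eta^4\phi$. It follows that $\mathcal O^0\le\mathcal O+C\eta^4\phi$ and, by \eqref{newton}, that $\|\hat x_{\hat m}-\check x_{\hat m}\|\lesssim\eta^4\phi$. Inserting these bounds in \eqref{step} gives
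\[
\|\hat x_{\hat m}-x_0\|^2\le\min(\mathcal O,\mathcal O^0)^2+C\theta\phi^2 .
\]
Finally, \eqref{below} gives $\phi\le5\mathcal O^0+2\nu\le5\mathcal O+C\eta^4\phi+2\nu$. For small $\eta_0$ we get
\begin{equation}\label{phiO}
\phi\lesssim\min(\mathcal O,\mathcal O^0)+\nu,
\end{equation}
and the theorem follows.
\end{proof}

We now examine the roles of $\theta$, of {\bf AC} and of the deviation exponent. A selection rule is any measurable choice of $m$. It may depend on $F$.

\begin{pro}\label{opt}
Fix $c\in(0,1)$ and let $n\to\infty$. In (i) and (ii) the noise is Gaussian, $\eta\to0$, $\psi\asymp n^{-1/4}$ and $\nu(u)\le u/\sqrt n$.
\begin{enumerate}
\item[(i)] For each $\vartheta\in(0,1]$ there are models satisfying {\bf AF} and {\bf AC} with $\omega=0$ in which every selection rule has, at some $x_0$ with $\theta\asymp\vartheta$,
\[
\|\hat x_{\hat m}-x_0\|^2\ge(1+c\vartheta/2)\min_m\|\hat x_m-x_0\|^2
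\]
with probability at least $1/2-o(1)$.
\item[(ii)] There are a constant $\delta>0$ and models satisfying {\bf AF} in which the same holds with the factor $1+\delta$, at some $x_0$ with $\theta\asymp\eta$.
\item[(iii)] There are linear models satisfying {\bf AN}, {\bf IP} and {\bf AS} with the following property. If an estimator satisfies $\mathbb P(\|\hat x-x_0\|^2>C\psi^2+u/n)\le Ce^{-u^\alpha/C}$ for all $n$, $u$ and $x_0\in B$, then $\alpha\le1/(4p+2)$.
\end{enumerate}
\end{pro}

\begin{proof}
Let $X=\ell^2$, with canonical basis $(\varphi_i)$, and let $\rho=\sigma=1$. For (i) and (ii), put $(Tx)(t_i)=\sqrt n\,x_i$ for $i<n$ and $(Tx)(t_n)=x_n$. Take $N=2$, with $Y_1$ spanned by the first coordinate and $Y_2$ by the first $d=\lfloor\sqrt n\rfloor$ coordinates. Write $v=v_2=\sqrt{d/n}$.

(i) Let $F=TR$ with $Rx=x+cx_n\varphi_2$, and let $x_0^\pm=v\big((1\pm c\vartheta)\varphi_2\mp\vartheta\varphi_n\big)$. Then $b_1\asymp v$ and $b_2=\vartheta v$, so $\theta\asymp\vartheta$. The two laws of the data differ only by a shift $2\vartheta v\to0$ in the last observation, so their total variation distance tends to zero. With probability tending to one, $\hat x_1=\xi_1$ and $\hat x_2=v\varphi_2+\xi_2$. Their losses, divided by $v^2$, tend in probability to
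\[
(1\pm c\vartheta)^2+\vartheta^2\qquad\text{and}\qquad1+c^2\vartheta^2+\vartheta^2\le3 .
\]
The difference is $\pm2c\vartheta$. For one of the two signs, the rule picks the worse estimator with probability at least $1/2-o(1)$.

(ii) Let $\varkappa>0$ be a small numerical constant. By the Gilbert--Varshamov bound, the cube $\{\pm n^{-1/2}\}^d\subset X_2$ contains a set $\mathcal C$ of at least $e^{0.6d}$ points at mutual distances at least $2\varkappa v$. Given signs $(\varsigma_z)_{z\in\mathcal C}$, put $\delta=c\varkappa/2$ and
\[
G(x)=x+\delta\sum_{z\in\mathcal C}\varsigma_z\Big(1-\frac{\|x-z\|}{\varkappa v}\Big)_+z .
\]
The summands live on disjoint balls, so $G-I$ is $c/2$-Lipschitz. Hence $G$ is bijective and $G^{-1}-I$ is $c$-Lipschitz. It follows that $F=TG^{-1}$ satisfies {\bf AF}, with $R(x,x')-I$ of rank at most one.

Let $x_0=G(z)=(1+\delta\varsigma_z)z$ with $z\in\mathcal C$, so that $y=Tz+\eps$. Then $b_1\asymp v$, $b_2=0$ and $\theta\asymp\eta$. By the law of large numbers, the distance from $z+\xi_2$ to the cube exceeds $\varkappa v$ with probability tending to one, if $\varkappa$ is small. So, with probability tending to one, $\hat x_2=z+\xi_2$ and $\hat x_1=\Pi_1z+\xi_1$. The losses of $\hat x_1$ and $\hat x_2$, divided by $v^2$, are $(1+\delta\varsigma_z)^2+o_P(1)$ and $1+\delta^2+o_P(1)$, uniformly in $z$. A rule therefore loses the factor $1+\delta$ unless it guesses $\varsigma_z$.

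Draw $z$ uniformly from $\mathcal C$. Its posterior law $\pi(\cdot|y)$ does not depend on the signs. Under $z$, the log-likelihood ratio of the mean $Tz$ against the mean $0$ is $N(d/2,d)$. So the largest probability of identifying $z$ satisfies
\[
\E\max_z\pi(z|y)\le\mathbb P\big(N(d/2,d)>0.55d\big)+e^{0.55d}/|\mathcal C|\longrightarrow0 .
\]
The largest probability of guessing $\varsigma_z$ is $\frac12+\frac12\E|\sum_z\pi(z|y)\varsigma_z|$. Its average over independent uniform signs is at most $\frac12+\frac12(\E\max_z\pi(z|y))^{1/2}$. It is therefore $1/2+o(1)$ for some choice of signs.

(iii) Let $F=T$ with $(Tx)(t_i)=\sqrt n\,i^{-p}x_i$, let $Y_m$ be spanned by the first $m$ coordinates, and let the noise be Laplace with variance one. Put $u=m^{2p+1}$, $A=3\sqrt{C+1}$ and $x_1=A\sqrt{u/n}\,\varphi_m$, with $n$ so large that $x_1\in B$. Both at $0$ and at $x_1$ we have $\psi^2\le u/n$. For large $m$, the event $\{\|\hat x-x_1\|^2\le(C+1)u/n\}$ thus has probability at least $1/2$ under $x_1$, and at most $Ce^{-u^\alpha/C}$ under $0$. The two laws differ by a shift $A\sqrt m$ in one observation, so their likelihood ratio is at most $e^{A\sqrt{2m}}$. Hence $m^{(2p+1)\alpha}=O(\sqrt m)$.
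\end{proof}

\subsection{Non ordered selection}

We return to an arbitrary list. The operators $W_k$ need not be ordered, and need not commute with each other or with $T^*T$. They may, for example, be projections onto non nested subspaces. The benchmarks are $f_k^0=z_k+W_kx_{m_k}^0$.

\begin{thm}\label{general}
Assume {\bf AN}, {\bf AF} and {\bf AC}. There are positive constants $\eta_0,C$, depending only on $c$, with the following property. Let $\eta\le\eta_0$, $t\ge1$, $\tau=t+\log(N|\mathcal K|)$, $\nu=\nu(\tau/\eta^4)$ and $\phi=\psi+\nu$. Suppose that $\omega(10a\phi)\le\eta^4$. Then, with probability at least $1-6e^{-t}$, we have \eqref{noise}, \eqref{pil},
\begin{equation}\label{newton}
\|\check x_m-x_m^0\|\le C\eta^4(e_m+\nu)\qquad\text{for all }m,
\end{equation}
and
\begin{equation}\label{gen}
\|f_{\hat k}-x_0\|^2\le\min_{k\in\mathcal K}\Big\{(1+C\theta)\|f_k^0-x_0\|^2+C\theta(e_{m_k}+\nu)^2\Big\}.
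\end{equation}
\end{thm}

\begin{proof}
\emph{Step 1: the event.} Take $\eta_0^{-4}\ge2C_0$ and put $\zeta_m=J_m(R_0)\xi_m$, so that $f_k^0=\E f_k^0+W_k\zeta_{m_k}$. Apply Proposition \ref{pilot} and Lemma \ref{dev} at level $\tau$. Outside a set of probability $(2N+4N|\mathcal K|)e^{-\tau}\le6e^{-t}$, we have \eqref{noise}, \eqref{pil} and, for all $k$ and $M$,
\begin{align}
|\la\E f_k^0-x_0,\zeta_M\ra|&\lesssim\eta^4\|\E f_k^0-x_0\|\,(v_M+\nu),\label{d1}\\
|\la W_k\zeta_{m_k},\zeta_M\ra-V_{k,M}(R_0)|&\lesssim\eta^3(v_{m_k}+\nu)(v_M+\nu).\label{d2}
\end{align}
Here we used $\tau w_m\le\eta^4(v_m+\nu)$ and $\|W_k\|\le1/\eta$. The rest of the proof is deterministic.

\emph{Step 2: linearization.} By {\bf AF},
\[
\check x_m=x_m^{\tilde R}+J_m(\tilde R)\big(R(x_0,\tilde x)-\tilde R\big)(x_0-\tilde x).
\]
By {\bf AC} and \eqref{pil}, both $\|R(x_0,\tilde x)-\tilde R\|$ and $\|\tilde R-R_0\|$ are at most $\eta^4$. Now \eqref{newton} follows from \eqref{pert}, \eqref{noise} and $\phi\le e_m+\nu$. Notice that the remainder is not amplified by $1/\gamma_m$. This is where range invariance is essential.

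\emph{Step 3: accuracy of one comparison.} Put $\Phi_k=\|f_k-x_0\|^2+\eta E_k^2$. Fix $k,l$ and let $M=M(k,l)$. Expanding the squares gives
\begin{equation}\label{expand}
\Delta_{kl}-(\Phi_k-\Phi_l)=-2\la f_k-f_l,\check x_M-x_0-\zeta_M\ra-2Z_k+2Z_l,
\end{equation}
where $Z_k=\la f_k-x_0,\zeta_M\ra-V_{k,M}(\tilde R)$.

Let $\Xi=E_k+E_l+\phi$. By \eqref{pil} and the definitions of $E_k$ and $M$,
\[
e_{m_k}+\nu\lesssim\Xi,\qquad\|f_k-x_0\|\lesssim\Xi,\qquad v_M+\nu\le\Xi/\eta .
\]
With \eqref{newton} and \eqref{noise}, these bounds give
\[
\|f_k-f_k^0\|\lesssim\eta^3\Xi,\qquad\|\zeta_M\|\lesssim\Xi/\eta,\qquad\|\E f_k^0-x_0\|\le\|f_k^0-x_0\|+\|W_k\zeta_{m_k}\|\lesssim\Xi/\eta .
\]
Now write
\begin{align*}
Z_k={}&\la f_k-f_k^0,\zeta_M\ra+\la\E f_k^0-x_0,\zeta_M\ra\\
&+\big[\la W_k\zeta_{m_k},\zeta_M\ra-V_{k,M}(R_0)\big]+\big[V_{k,M}(R_0)-V_{k,M}(\tilde R)\big].
\end{align*}
Each term is $\lesssim\eta^2\Xi^2$ in absolute value. For the first, use the Cauchy--Schwarz inequality. For the second and third, use \eqref{d1} and \eqref{d2}. For the fourth, use
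\[
|V_{k,M}(R)-V_{k,M}(R')|\lesssim\|W_k\|\,\|R-R'\|\,v_{m_k}v_M .
\]
The same bound holds for $Z_l$. By \eqref{lin} and \eqref{newton}, $\|\check x_M-x_0-\zeta_M\|\lesssim b_M+\eta^3\Xi$. So the absolute value of \eqref{expand} is
\[
\lesssim\|f_k-f_l\|\,b_M+\eta^2\Xi^2 .
\]

To bound the first term, choose $m^*$ with $b_{m^*}+\eta v_{m^*}=\theta\psi$. There are two cases.
\begin{itemize}
\item If $M\ge m^*$, then $b_M\le\theta\psi$, while $\|f_k-f_l\|\le\Phi_k^{1/2}+\Phi_l^{1/2}$.
\item If $M<m^*$, the maximality of $M$ gives $\|f_k-f_l\|\le E_k+E_l<\eta v_{m^*}\le\theta\psi$, while $b_M\le b_{\tilde m}\le10a\phi$.
\end{itemize}
Also $\eta^2\Xi^2\le3\eta(\Phi_k+\Phi_l)+3\theta\phi^2$. Altogether, for some $C_1=C_1(c)$,
\[
|\Delta_{kl}-(\Phi_k-\Phi_l)|\le C_1\big[\eta(\Phi_k+\Phi_l)+\theta\psi(\Phi_k^{1/2}+\Phi_l^{1/2})+\theta\phi^2\big].
\]
Take $\eta_0\le1/(4C_1)$ and put $\epsilon=C_1\eta+\theta/4\le1/2$. Since $C_1\psi\Phi^{1/2}\le\Phi/4+C_1^2\psi^2$, we obtain
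\begin{equation}\label{comp}
|\Delta_{kl}-(\Phi_k-\Phi_l)|\le\epsilon(\Phi_k+\Phi_l)+C\theta\phi^2\qquad\text{for all }k,l .
\end{equation}

\emph{Step 4: conclusion.} Let $k^*$ minimize $\Phi_k$. By \eqref{comp}, $\max_l\Delta_{k^*l}\le2\epsilon\Phi_{k^*}+C\theta\phi^2$. By \eqref{rule}, $\Delta_{\hat kk^*}$ obeys the same bound. A second use of \eqref{comp} gives $(1-\epsilon)\Phi_{\hat k}\le(1+3\epsilon)\Phi_{k^*}+C\theta\phi^2$. Hence
\[
\|f_{\hat k}-x_0\|^2\le(1+8\epsilon)\min_k\Phi_k+C\theta\phi^2 .
\]
For every $k$, \eqref{newton} and \eqref{pil} give
\[
\|f_k-x_0\|\le\|f_k^0-x_0\|+C\eta^3(e_{m_k}+\nu),\qquad E_k\le\|f_k^0-x_0\|+C(e_{m_k}+\nu).
\]
Thus $\Phi_k\le(1+C\eta)\|f_k^0-x_0\|^2+C\eta(e_{m_k}+\nu)^2$. Since $\eta\le\theta$, $\epsilon\lesssim\theta$ and $\phi\le e_{m_k}+\nu$, this proves \eqref{gen}.
\end{proof}

\section{Exact minimax regularization}\label{s4}

Let $(\varphi_j)$ be an orthonormal basis of $X$. Let $D\varphi_j=\mu_j\varphi_j$, where $1\le\mu_1\le\mu_2\le\cdots$ and $\mu_j\asymp j$. Put $\|x\|_s=\|D^sx\|$ and $\Theta(s,Q)=\{x:\|x\|_s\le Q\}$. We link this scale to the spaces $X_m$ by a Jackson inequality.

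\begin{description}
\item[SC smoothness] $\|(I-\Pi_m)D^{-s}\|\le U_s(d_m^{-s}+n^{-1/2})$ for all $m$, with $U_s$ independent of $n$.
\end{description}

By \eqref{alias}, this holds for every $s>0$ in the example \eqref{pde}. Put $d_*=n^{1/(2s+2p+1)}$ and $r_n=d_*^{-s}$. The minimax risk of linear estimators in the linear model with operator $TR$ is
\[
\mathcal L_n(R,s,q)=\inf_{L\text{ linear}}\ \sup_{\|h\|_s\le q}\E\|L(TRh+\eps)-h\|^2 .
\]
We shall show that the nonlinear problem is governed by
\[
\mathcal P_n(s,Q)=\sup_{x\in\Theta(s,Q)}\mathcal L_n\Big(R(x,x),s,\sqrt{Q^2-\|x\|_s^2}\Big).
\]
In words, part of the radius is spent on reaching a point with an unfavourable derivative, and the rest on the linear problem at that point.

We build the estimator from filters applied to $x_m^R$. The maximal risk of a filter $W$ over $\{\|h\|_s\le q\}$ is
\[
\mathcal W_m(W;R,s,q)=q^2\|(WJ_m(R)R-I)D^{-s}\|^2+\E\|WJ_m(R)\xi_m\|^2 .
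\]
Take $\eta=\eta_n$ from \eqref{eta} and $j_n=\lceil\log\log n\rceil$. Let $\mathcal G$ be the set of points of $B$ whose first $j_n$ coordinates lie in $\mathbb Z/j_n$ and whose other coordinates vanish. Consider all $\bar x\in\mathcal G$, all $s',q'\in\{1/n,2/n,\dots,n\}$, all $m\le N$ and all integers $1\le K\le1/\eta_n$. For each choice, put $\bar R=R(\bar x,\bar x)$ and let $W$ minimize $\mathcal W_m(\cdot\,;\bar R,s',q')$ over $\|W\|\le K$, up to an error $1/n$. The list consists of the resulting triples
\[
\big(m,\ \bar x-WJ_m(\bar R)\bar R\bar x,\ W\big),
\]
together with the triples $(m,0,I)$. Its size is polynomial in $n$. Set $\hat x=P_Bf_{\hat k}$. This estimator depends neither on $s$ nor on $Q$.

\begin{thm}\label{pinsker}
Assume {\bf AN}, {\bf AF}, {\bf AC}, {\bf IP} and {\bf AS}. For every $s>0$ satisfying {\bf SC} and every $0<Q\le\rho$, we have $\mathcal P_n(s,Q)\asymp r_n^2$ and
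\[
\sup_{x_0\in\Theta(s,Q)}\E\|\hat x-x_0\|^2\le(1+o(1))\,\mathcal P_n(s,Q).
\]
If the noise is Gaussian, every estimator has maximal risk at least $(1-o(1))\mathcal P_n(s,Q)$ over $\Theta(s,Q)$.
\end{thm}

\begin{proof}
The order of $\mathcal P_n$ follows from Lemma \ref{gauss}(iii). Write $\Theta=\Theta(s,Q)$.

\emph{Upper bound.} All estimates are uniform in $x_0\in\Theta$. Take $t=\log n$. By {\bf SC} and \eqref{orders}, $\psi\lesssim r_n$ and $\nu=o(r_n)$. Since $\eta_n\to0$, there is also a sequence $\epsilon_n\to0$ with
\[
\theta\psi=\min_m(b_m+\eta_nv_m)\le\epsilon_n^2r_n .
\]
Theorem \ref{general} applies for large $n$. As the loss never exceeds $4\rho^2$, it gives, for every $k$,
\begin{equation}\label{exp}
\E\|\hat x-x_0\|^2\le(1+C\theta)\E\|f_k^0-x_0\|^2+C\theta e_{m_k}^2+o(r_n^2).
\end{equation}
If $\psi\le\epsilon_nr_n$, the best triple $(m,0,I)$ makes the right side $o(r_n^2)$. We may therefore assume that $\theta\le\epsilon_n$.

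Let $\bar x\in\mathcal G$ be obtained by rounding the first $j_n$ coordinates of $x_0$ towards zero. Put $h=x_0-\bar x$ and $q^2=Q^2-\|\bar x\|_s^2$. The coordinates of $\bar x$ and $h$ never have opposite signs, so $\|h\|_s\le q$. Moreover $\|h\|\le\delta_n:=C(j_n^{-s}+j_n^{-1/2})\to0$.

Choose integers $K_n\to\infty$ so slowly that $K_n\le1/\eta_n$ and $K_n^{2p+2}(\epsilon_n+\omega(\delta_n))\to0$. Let $m$ be given by Lemma \ref{filter}, so that $e_m\lesssim K_n^{p+1/2}r_n$. Take grid values $s',q'$ within $1/n$ of $s,q$. For $\|W\|\le K_n$, replacing $(s,q)$ by $(s',q')$ changes $\mathcal W_m$ by $O(K_n^2/n)=o(r_n^2)$, because $\|D^{-s}-D^{-s'}\|\lesssim1/n$. By Lemma \ref{filter}, the filter $W$ attached to $(\bar x,s',q',m,K_n)$ therefore satisfies
\[
\mathcal W_m(W;\bar R,s,q)\le\mathcal L_n(\bar R,s,q)+o(r_n^2)\le\mathcal P_n+o(r_n^2).
\]
For the corresponding $k$,
\[
f_k^0-x_0=\big[WJ_m(\bar R)(\bar Rh+\xi_m)-h\big]+W(x_m^0-x_m^{\bar R}).
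\]
The bracket has second moment at most $\mathcal W_m(W;\bar R,s,q)$. By \eqref{pert}, the last term has root mean square $\lesssim K_n\omega(\delta_n)e_m=o(r_n)$. Since $\theta e_m^2=o(r_n^2)$, \eqref{exp} gives the upper bound.

\emph{Lower bound.} The Taylor remainder of $F$ may be far above the noise level $n^{-1/2}$, so we cannot discard it. We reveal it to the statistician as a separate observation, and show that it carries only $o(d_*)$ units of information.

By Lemma \ref{gauss}(i), there are $\bar x\in\Theta$ and a Gaussian prior of radius $q=(Q^2-\|\bar x\|_s^2)^{1/2}$ whose posterior covariance $\Gamma$, in the model $T\bar R$ with $\bar R=R(\bar x,\bar x)$, has trace at least $\mathcal P_n-1/n$. In particular $q^2\gtrsim r_n^2$. Choose integers $j=o(d_*)$, with $j/d_*$ tending to zero so slowly that
\[
(d_*/j)^{s+p}\,\omega_n\to0,\qquad\text{where }\omega_n=\omega(2Q\mu_j^{-s}).
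\]
Let $h$ have the law of this prior conditioned on its first $j$ coordinates being zero. This is again a Gaussian prior of radius $q$. Its posterior covariance $\Gamma'$ is such that $\Gamma-\Gamma'$ is positive and has rank at most $j$.

Fix $\alpha\in(0,1)$ and let $\pi$ be the law of $x=\bar x+\alpha h$. Then $\E\|x\|_s^2\le Q^2-(1-\alpha^2)q^2$. By Markov's inequality, $\pi(\Theta)\ge1/n$ for large $n$. For $\pi$-almost every $x\in\Theta$ we have $\|x-\bar x\|\le2Q\mu_j^{-s}$, and so
\[
F(x)=F(\bar x)+T\bar R(x-\bar x)+Tg(x),\qquad\|g(x)\|\lesssim j^{-s}\omega_n .
\]
Let $\eps',\eps''$ be independent copies of $\eps$, and put
\[
y'=T\bar R(x-\bar x)+\alpha\eps',\qquad y''=Tg(x)+\sqrt{1-\alpha^2}\,\eps'' .
\]
Then $F(\bar x)+y'+y''$ has the law of the data. It suffices to bound the risk of an arbitrary estimator $x^\sharp=x^\sharp(y',y'')$.

Let $\mathbb P$ be the law of $(x,y',y'')$ when $x\sim\pi(\cdot\,|\Theta)$. Define a second law $\mathbb Q$ as follows. Draw $x\sim\pi$, and $y'$ as above. Draw $y''$ independently, with independent centred Gaussian coordinates in the left singular basis of $T$, of variances
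\[
(1-\alpha^2)\,\frac{\sigma^2}{n}\,\max\{1,(j/i)^{2p}\},\qquad i\le n .
\]
Since $\kappa_i\lesssim\min(i,j)^{-p}$, the Kullback--Leibler divergence $\mathcal I$ of $\mathbb P$ from $\mathbb Q$ satisfies
\[
\mathcal I\le\log n+p\sum_{i\le j}\log(j/i)+C_\alpha\,n\,j^{-2p-2s}\omega_n^2=o(d_*).
\]
Put $\beta=\sqrt{(\mathcal I+j)d_*}/r_n^2$. Then $\beta r_n^2=o(d_*)$ and $(\mathcal I+j)/\beta=o(r_n^2)$.

Under $\mathbb Q$, the law of $x$ given $(y',y'')$ is Gaussian with covariance $\alpha^2\Gamma'$. Hence
\[
\E_{\mathbb Q}\,e^{-\beta\|x^\sharp-x\|^2/2}\le\det(I+\alpha^2\beta\Gamma')^{-1/2}.
\]
The Donsker--Varadhan inequality $\E_{\mathbb P}f\le\mathcal I+\log\E_{\mathbb Q}e^f$ now gives
\[
\E_{\mathbb P}\|x^\sharp-x\|^2\ge\frac1\beta\log\det(I+\alpha^2\beta\Gamma')-\frac{2\mathcal I}\beta\ge\alpha^2\Tr\Gamma'-o(r_n^2).
\]
The last step uses $\lambda-\beta^{-1}\log(1+\beta\lambda)\le\min(\lambda,\beta\lambda^2)$ and Lemma \ref{gauss}(ii) with $m=N$. If $\lambda_1\ge\lambda_2\ge\cdots$ are the eigenvalues of $\Gamma$, the same lemma gives
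\[
\Tr(\Gamma-\Gamma')\le\sum_{i\le j}\lambda_i\le\frac j\beta+\sum_i\min(\lambda_i,\beta\lambda_i^2)=o(r_n^2).
\]
The minimax risk is thus at least $\alpha^2\mathcal P_n-o(r_n^2)$. Let $\alpha\to1$.
\end{proof}

\begin{cor}\label{schr}
Consider the problem \eqref{pde} with Gaussian noise. For every $s>0$ and $0<Q\le\rho$, the minimax risk over $\Theta(s,Q)$ and the maximal risk of $\hat x$ are both asymptotic to
\[
\frac{2s+5}5\,\sup_{\|x\|_s\le Q}\big(Q^2-\|x\|_s^2\big)^{\frac5{2s+5}}\left(\frac{s\,\sigma^2\int_0^1u_x^{-2}}{\pi(s+5)(2s+5)\,n}\right)^{\frac{2s}{2s+5}} .
\]
\end{cor}

\begin{proof}
Fix $x\in\Theta(s,Q)$ and $0<q\le Q$. Put $R=R(x,x)$ and $\bar\sigma^2=\sigma^2\int u_x^{-2}$, and define $k\asymp d_*$ by
\[
q^2=\frac{\bar\sigma^2k^{2s+5}}{\pi n}\int_0^1z^{s+4}(1-z^s)\,dz=\frac{s\,\bar\sigma^2k^{2s+5}}{\pi(s+5)(2s+5)\,n}.
\]
We show that $\mathcal L_n(R,s,q)\sim\frac{2s+5}5q^2k^{-2s}$, with an upper bound that is uniform in $x$ and in $q$ bounded away from zero. Since $\mathcal L_n$ is nondecreasing in $q$, this suffices.

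The operator $R^{\pm1}$ is multiplication by the continuous function $u_x^{\pm1}$ plus a compact operator. So, for continuous compactly supported $\chi$ on $[0,\infty)$,
\begin{equation}\label{comm}
\|R^{\pm1}\chi(D/k)-\chi(D/k)R^{\pm1}\|\underset{k\to\infty}\longrightarrow0,\qquad\sigma^2\|R^{-1}\varphi_j\|^2\underset{j\to\infty}\longrightarrow\bar\sigma^2 .
\end{equation}
Indeed, the first limit holds for multiplication by a trigonometric polynomial because $\chi$ is uniformly continuous. It holds for a compact operator because $\chi(D/k)\to\chi(0)I$ strongly. The second limit follows from the Riemann--Lebesgue lemma. Both are uniform in $x$, since $\{R(x,x):x\in\Theta(s,Q)\}$ is compact in operator norm. Below, error terms for random vectors are understood in root mean square.

For the upper bound, take $W=(I-(D/k)^s)_+$ and let $d_m/k\to\infty$ slowly. By {\bf SC}, $\|(WJ_m(R)R-I)D^{-s}\|\le k^{-s}+o(r_n)$. Next,
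\[
RWJ_m(R)-W\Pi_m=(RW-WR)J_m(R)+W(I-\Pi_m)RJ_m(R)
\]
tends to zero in norm, by \eqref{comm} and \eqref{alias}. Also, by \eqref{alias},
\[
\xi_m=\sum_{j\le d_m}\mu_j^2\la\eps,\varphi_j\ra_n\varphi_j+o(r_n).
\]
The variance term of $\mathcal W_m$ is therefore asymptotic to
\[
\frac{\bar\sigma^2k^5}{\pi n}\int_0^1z^4(1-z^s)^2dz=\frac{2s}5\,q^2k^{-2s}.
\]

For the lower bound, fix $\delta\in(0,1)$. Let $h'$ have independent centred Gaussian coordinates, of variance $\sigma^2n^{-1}\mu_j^4((k/\mu_j)^s-1)$ if $\delta k\le\mu_j\le k$ and zero otherwise. Then $\E\|h'\|^2=O(r_n^2)$. Put $h=\chi(D/k)R^{-1}h'$, where $\chi=1$ on $[0,1]$. Applying \eqref{comm} to $\chi(z)$ and to $z^s\chi(z)$ gives
\[
h=R^{-1}h'+o(r_n),\qquad D^sh=R^{-1}D^sh'+o(1).
\]
By the definition of $k$, and because $\delta>0$, we get $\E\|h\|_s^2\le q^2$ for large $n$. Take $m$ and $W$ from Lemma \ref{filter}, with $K_n\to\infty$ slowly enough. Averaging the risk of $W$ over $h$ gives
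\[
\mathcal L_n(R,s,q)\ge\E\|WJ_m(R)A_m(Th'+\eps)-R^{-1}h'\|^2-o(r_n^2).
\]
Given $Th'+\eps$, the nonzero coordinates of $h'$ are independent with variances $\sigma^2n^{-1}\mu_j^4(1-(\mu_j/k)^s)$. The last expectation is thus at least
\[
(1+o(1))\,\frac{\bar\sigma^2k^5}{\pi n}\int_\delta^1z^4(1-z^s)\,dz .
\]
At $\delta=0$ the main term equals $\frac{2s+5}5q^2k^{-2s}$. Let $\delta\to0$.
\end{proof}

\section{Appendix}\label{s5}

The first lemma contains the deviation bounds used in Sections \ref{s2} and \ref{s3}.

\begin{lem}\label{dev}
There is a numerical constant $C_0\ge1$ with the following property. For all $m,M$, all $z\in X$, all bounded operators $V$ on $X$ and all $t\ge1$, each of the inequalities
\[
|\la z,\xi_M\ra|\le C_0\|z\|\,tw_M,\qquad|\la V\xi_m,\xi_M\ra-\E\la V\xi_m,\xi_M\ra|\le C_0\|V\|(v_m+tw_m)\,tw_M
\]
fails with probability at most $2e^{-t}$.
\end{lem}

\begin{proof}
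The first variable is a linear form in $\eps$ with standard deviation at most $\|z\|w_M$, and Bernstein's inequality applies.

For the second we use the Hanson--Wright inequality of G\"otze, Sambale and Sinulis \cite[Proposition 1.1]{GSS}. For independent centred variables with $\|\eps_i\|_{\psi_1}\le K$ and a symmetric matrix $S$, it states that
\[
|\eps^tS\eps-\E\eps^tS\eps|\le CK^2\big(\sqrt t\,\|S\|_{HS}+t^2\|S\|\big)
\]
with probability at least $1-2e^{-t}$. Under {\bf AN} we may take $K=C\sigma$. The symmetrized matrix of the form $\la V\xi_m,\xi_M\ra$ satisfies $\sigma^2\|S\|_{HS}\le\|V\|v_mw_M$ and $\sigma^2\|S\|\le\|V\|w_mw_M$.
\end{proof}

In the next two lemmas, $s>0$ is fixed and {\bf IP}, {\bf AS} and {\bf SC} hold. The $O$ and $o$ terms are uniform over $\|I-R\|\le c$, over $q\le\rho$ and over priors. Since $\mathcal L_n$ and $\mathcal W_m$ depend on the noise only through its covariance, we may take it to be Gaussian.

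A \emph{Gaussian prior of radius $q$} is the law of a centred Gaussian element $h$ with $\E\|h\|_s^2\le q^2$. We write $\Gamma$ for the covariance of $h$ given $TRh+\eps$, and $\Gamma_m\ge\Gamma$ for its covariance given $\Pi_{Y_m}(TRh+\eps)$. Part (i) below is the classical duality behind Pinsker's theorem; see \cite{Pin}, and \cite{JN} for non diagonal problems.

\begin{lem}\label{gauss}
\begin{enumerate}
\item[(i)] $\mathcal L_n(R,s,q)=\sup\Tr\Gamma$ and $\inf_W\mathcal W_m(W;R,s,q)=\sup\Tr\Gamma_m$, where the suprema run over Gaussian priors of radius $q$.
\item[(ii)] Let $d_m/d_*\to\infty$ and $\beta r_n^2/d_*\to0$. The eigenvalues of any operator $0\le\Gamma'\le\Gamma_m$ satisfy $\sum_i\min(\lambda_i,\beta\lambda_i^2)=o(r_n^2)$.
\item[(iii)] $\mathcal L_n(R,s,q)=O(r_n^2)$, and $\mathcal L_n(R,s,q)\gtrsim r_n^2$ for each fixed $q>0$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) If $D^sh$ has covariance $\Lambda$, the Bayes risk of a linear estimator $L$ is
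\[
\Tr\big(D^{-s}(LTR-I)^*(LTR-I)D^{-s}\Lambda\big)+\E\|L\eps\|^2 .
\]
This is convex and continuous in $L$. It is affine in $\Lambda$, and weak-$*$ continuous because $D^{-s}$ is compact. The set $\{\Lambda\ge0:\Tr\Lambda\le q^2\}$ is convex and weak-$*$ compact. The supremum over $\Lambda$ is the maximal risk of $L$, and the infimum over $L$ is $\Tr\Gamma$. Sion's minimax theorem gives the first identity. The second follows in the same way, since $J_m(R)A_m$ maps $Y_m$ bijectively onto $X_m$.

(ii) For $j\le m$, $\Gamma_m$ is dominated by the error covariance of the estimator $J_j(R)(Rh+\xi_j)$. By \eqref{lin} and {\bf SC},
\[
\Gamma'\le a^2w_j^2I+\Gamma'',\qquad\text{where }\Gamma''\ge0,\quad\Tr\Gamma''\lesssim d_j^{-2s}+1/n .
\]
The same estimator with $d_j\asymp d_*$ shows that $\Tr\Gamma'\lesssim r_n^2$. If $u_i$ is a unit eigenvector of $\Gamma'$ with $\lambda_i>2a^2w_j^2$, then $\lambda_i\le2\la\Gamma''u_i,u_i\ra$. Hence
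\[
\sum_i\min(\lambda_i,\beta\lambda_i^2)\lesssim\beta w_j^2r_n^2+d_j^{-2s}+1/n .
\]
Now $\beta w_j^2\asymp(\beta r_n^2/d_*)(d_j/d_*)^{2p}$. Let $d_j/d_*\to\infty$ slowly enough.

(iii) The upper bound is attained by the estimator just used, with $d_j\asymp d_*$. For the lower bound, let $d=\lceil d_*\rceil$ and give the first $2d$ coordinates of $h$ independent $N(0,\lambda)$ laws, where $\lambda=q^2/(2d\mu_{2d}^{2s})$. The restriction of $TR$ to these coordinates has at least $d$ singular values not exceeding $2\kappa_d\lesssim d^{-p}$. So $\Gamma$ has $d$ eigenvalues that are at least $(\lambda^{-1}+Cnd^{-2p})^{-1}\asymp r_n^2/d$.
\end{proof}

When $R^*T^*TR$ does not commute with $D$, we have no a priori bound on the norm of an optimal filter, and a filter of large norm would amplify the nonlinear remainder. The last lemma shows that an arbitrarily slow growth of the norm is enough.

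\begin{lem}\label{filter}
Let $K_n\to\infty$. For large $n$ there is $m$, independent of $R$ and $q$, such that $d_*\le d_m\le K_nd_*$ and
\[
\inf_{\|W\|\le K_n}\mathcal W_m(W;R,s,q)\le\mathcal L_n(R,s,q)+o(r_n^2).
\]
\end{lem}

\begin{proof}
Let $d_m/d_*\to\infty$ so slowly that $d_m\le K_nd_*$ and $(d_m/d_*)^{2p}K_n^{-2/(2p+1)}\to0$.

We first show that the data outside $Y_m$ are negligible. By {\bf AS}, the operator $S=n\sigma^{-2}R^*T^*(I-\Pi_{Y_m})TR$ is at most $\beta I$, where $\beta=Cnd_m^{-2p}=o(d_*/r_n^2)$. Gaussian conditioning gives
\[
\Gamma=\Gamma_m^{1/2}\big(I+\Gamma_m^{1/2}S\,\Gamma_m^{1/2}\big)^{-1}\Gamma_m^{1/2}\ge\Gamma_m(I+\beta\Gamma_m)^{-1}.
\]
Since $\lambda-\lambda/(1+\beta\lambda)\le\min(\lambda,\beta\lambda^2)$, Lemma \ref{gauss}(ii) yields $\Tr\Gamma_m\le\Tr\Gamma+o(r_n^2)$. By Lemma \ref{gauss}(i) and (iii), there is a filter $W=W\Pi_m$ with
\[
\mathcal W_m(W)\le\mathcal L_n+o(r_n^2)\lesssim r_n^2 .
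\]

We now remove its large singular values. Let $\Psi$ be the orthogonal projection onto the span of the left singular vectors of $W$ with singular value above $K_n-1$, and let $\ell$ be its rank. The restriction of $J_m(R)A_m$ to $Y_m$ is the inverse of $\Pi_{Y_m}TR|_{X_m}$. So the $i$-th smallest eigenvalue of the covariance of $J_m(R)\xi_m$ on $X_m$ is at least $\sigma^2/(4n\kappa_i^2)\gtrsim i^{2p}/n$. It follows that
\[
K_n^2\,\ell^{2p+1}/n\lesssim\E\|WJ_m(R)\xi_m\|^2\lesssim r_n^2=d_*^{2p+1}/n,
\]
that is, $\ell\lesssim K_n^{-2/(2p+1)}d_*$.

Put $W'=(I-\Psi)W+\Psi$, so that $\|W'\|\le K_n$. With $\hat h=J_m(R)(Rh+\xi_m)$, we have the orthogonal decomposition
\[
W'\hat h-h=(I-\Psi)(W\hat h-h)+\Psi(\hat h-h).
\]
By \eqref{lin} and {\bf SC}, this gives
\[
\mathcal W_m(W')\le\mathcal W_m(W)+C(d_m^{-2s}+1/n+\ell w_m^2).
\]
The last term is $o(r_n^2)$ by the choice of $m$.
\end{proof}

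\end{document}
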